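# A Short Convergence Proof for Fixed-Gain Split-Spectrum Estimators on Strongly Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main result of Wang, Liu, Anderson and Morse on split-spectrum estimation. That result says that if a linear system is jointly observable and the neighbor graph is strongly connected at all times, then a large enough coupling gain in continuous time, or enough averaging rounds in discrete time, makes all estimation errors decay at any prescribed exponential rate. A counting argument yields one norm in which all of the estimator's coupling matrices are contractions. The four fixed-gain theorems of the original paper then follow by variation of constants. The dwell-time and double stochasticity hypotheses imposed there turn out to be unnecessary. The weight matrices may vary arbitrarily within a compact set of stochastic matrices with positive diagonals and strongly connected graphs.

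## 1 Introduction

When the sensors of a dynamical system are spread over a network, there may be no single agent with enough data to reconstruct the state. In the basic form of the problem, agent $i\in\mathbf m=\{1,\dots,m\}$ measures $y_i=C_ix$, where $x\in\mathbb R^n$ obeys either $\dot x=Ax$ or $x(\tau+1)=Ax(\tau)$. The agent also receives its neighbors' estimates, and must produce an estimate $x_i$ whose error $x_i-x$ decays at a rate chosen in advance.

Wang, Liu, Anderson and Morse [1] showed that their split-spectrum estimators accomplish this for jointly observable systems on strongly connected networks. Their result is divided into the four cases of Table 1. The aim here is to obtain all four, for the same estimators, from one elementary lemma.

### 1.1 Background

The idea of letting each agent estimate what it can observe, and using consensus for the rest, is due to Kim, Shim and Cho [2]. It was carried over to constant directed graphs in [3]. The analysis in [1] builds a quadratic Lyapunov function from a Perron vector of the weight matrix. This vector changes with the graph, so switching calls for further arguments and, in continuous time, further hypotheses.

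**Table 1.** The fixed-gain theorems of [1] and their original proofs.

| Result in [1] | Setting | Tools used in [1] |
|---|---|---|
| Theorem 1 | Continuous time, constant graph | Perron–Frobenius theorem, generalized Laplacian, Lyapunov equation |
| Theorem 2 | Continuous time, average dwell time | Those of the first row, and a dwell-time lemma |
| Theorem 3 | Continuous time, arbitrary switching, undirected graphs, doubly stochastic weights | Those of the first row, and a common quadratic Lyapunov function |
| Theorem 5 | Discrete time, graph constant between measurements | A second Laplacian and Lyapunov inequality, or Proposition 2 of [6] |

Recent work relaxes connectivity in exchange for other assumptions. Koo, Lee and Shim [4] obtain any decay rate when $A$ commutes with the projections on the unobservable spaces and the graph is recurrently strongly connected on intervals of a minimum length. Their proof invokes the constant-graph analysis. Do and Lee [5] treat random networks for an Euler-discretized plant with a small step size.

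The closest antecedents of the present argument concern distributed equation solving. Mou, Liu and Morse [6] proved that products of $(m-1)^2$ projected averaging matrices are contractions in a mixed matrix norm, and [7] lowered the count to $m(m-1)/2$. Fullmer, Wang and Morse [8, Theorem 3] used strict convexity in a maximum norm to prove a nonlinear counterpart, by way of four lemmas and the Perron–Frobenius theorem. Inequality (9) below can be deduced from their theorem and is therefore not new. Here it is proved directly by counting the agents that attain the maximum, a device familiar from scalar consensus. The passage from (9) to a single norm is a variant of the construction of Rota and Strang [9]. For related flows with no plant dynamics, convergence without a dwell time was shown by Shi, Anderson and Helmke [10].

The contribution of this paper has three parts:

- One lemma serves for both time models and for both constant and switching graphs. No Perron vector, Laplacian or Lyapunov equation appears.
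- The continuous-time conclusion is stronger than that of [1], since it allows arbitrary switching among strongly connected directed graphs.
- The discrete-time conclusion is also stronger, since each averaging round may use a different strongly connected graph.

The only outside facts used are spectrum assignment for an observable pair, Gronwall's inequality and variation of constants. The adaptive-gain variant [1, Theorem 4] is a separate statement with no prescribed rate, and is not treated.

Continuous time is considered in §2 and discrete time in §3. The theorems are proved in Appendices A and B. Appendix C, on which the theorems do not depend, gives explicit design bounds.

## 2 Continuous-Time Distributed Estimator

Consider the system
$$\dot x=Ax,\qquad y_i=C_ix,\quad i\in\mathbf m. \tag{1}$$
Let $\mathcal V_i=\bigcap_{k\ge0}\ker C_iA^k$ be the unobservable space of $(C_i,A)$, and let $P_i$ be the orthogonal projection on $\mathcal V_i$. The system is *jointly observable* if $\bigcap_i\mathcal V_i=0$.

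The network is described by a row stochastic $m\times m$ matrix $S=[s_{ij}]$. Agent $j$ is a *neighbor* of agent $i$, and the neighbor graph has an arc from $j$ to $i$, when $s_{ij}>0$. Throughout, **$\mathcal S$ is a nonempty compact set of stochastic matrices, each with a positive diagonal and a strongly connected neighbor graph.**

The estimators of [1] use *equal weights*: $s_{ij}=1/m_i$ for each of the $m_i$ neighbors of agent $i$, itself included. There are finitely many graphs on $m$ vertices, so one finite set $\mathcal S$ accommodates all strongly connected graphs with self-arcs. The same holds for Metropolis weights.

Write $|\cdot|$ for the Euclidean norm and the matrix norm it induces, and use a prime for transposition. For $z=\operatorname{col}\{z_1,\dots,z_m\}$ with $z_i\in\mathbb R^n$, put $|z|_\infty=\max_i|z_i|$.

### 2.1 The Estimator

Given a gain $g>0$ and a measurable signal $S:[0,\infty)\to\mathcal S$, agent $i$ runs
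$$\dot x_i=(A+K_iC_i)x_i-K_iy_i-gP_i\Big(x_i-\sum_j s_{ij}(t)x_j\Big). \tag{2}$$

The $K_i$ are designed as in [1]. Let the rows of $Q_i$ form an orthonormal basis of $\mathcal V_i^\perp$. Since $\mathcal V_i$ is $A$-invariant and lies in $\ker C_i$, there are matrices $\bar A_i,\bar C_i$ with $Q_iA=\bar A_iQ_i$ and $C_i=\bar C_iQ_i$. Hence
$$Q_iP_i=0,\qquad Q_i(A+K_iC_i)=F_iQ_i,\qquad\text{where } F_i=\bar A_i+Q_iK_i\bar C_i. \tag{3}$$
The pair $(\bar C_i,\bar A_i)$ is observable, because $\bar C_i\bar A_i^kQ_i=C_iA^k$ and $Q_i$ is onto with kernel $\mathcal V_i$. The spectrum of $F_i$ can therefore be assigned through $K_i$. Given $\lambda>0$, choose the $K_i$ so that $|\exp(F_it)|\le c_0\exp(-\lambda t)$ for some $c_0$ and all $t\geq0$.

#### 2.1.1 The Error Dynamics

Let $e$ be the stack of the errors $e_i=x_i-x$. Define
$$\hat A=I_m\otimes A,\qquad P=\operatorname{block\,diag}\{P_i\},\qquad D=\operatorname{block\,diag}\{K_iC_i\},\qquad w=(I-P)e .$$
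The *coupling matrix* of $S\in\mathcal S$ is $B=P(S\otimes I_n)$. It acts by averaging and then projecting:
$$(Bz)_i=P_i\sum_j s_{ij}z_j .$$
Let $\mathcal B$ be the compact set of all coupling matrices.

**Proposition 1.** *With the $K_i$ chosen above, $|w(t)|_\infty\le c_0\exp(-\lambda t)|e(0)|_\infty$, and*
$$\dot e=\big(\hat A+gB(t)-gI\big)e+(D+gI)w. \tag{4}$$

**Proof of Proposition 1:** Subtracting (1) from (2) gives $\dot e=(\hat A+D)e-gPe+gB(t)e$. Multiplying the $i$th block by $Q_i$ and using (3) gives $Q_i\dot e_i=F_iQ_ie_i$. The bound follows because $|w_i|=|Q_ie_i|$. To obtain (4), substitute $Pe=e-w$ and $De=Dw$, the latter being true because $C_iP_i=0$. ∎

### 2.2 Constant and Switching Neighbor Graphs

**Theorem 1.** *Suppose that (1) is jointly observable. Let $\lambda>0$, and choose the $K_i$ as in §2.1. There is a number $g^*>0$ such that for each $g\ge g^*$ there is a constant $c$ for which the errors of (2) satisfy*
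$$|e(t)|_\infty\le c\exp(-\lambda t)\,|e(0)|_\infty,\qquad t\ge0,$$
*for all initial states and all measurable signals $S:[0,\infty)\to\mathcal S$.*

Theorems 1, 2 and 3 of [1] are the special cases in which $S(t)$ is, respectively, constant, subject to an average dwell time, or doubly stochastic with an undirected graph.

The idea is visible in (4). The term $-gI$ produces decay at rate $g$ in every norm, so it suffices to find a norm in which $gB(t)$ can undo only a fixed fraction of that decay. The following lemma supplies one.

**Lemma 1.** *If $\bigcap_i\mathcal V_i=0$, there are a norm $\|\cdot\|$ on $\mathbb R^{mn}$ and a number $\gamma\in[0,1)$ such that, for all $z\in\mathbb R^{mn}$ and $B\in\mathcal B$,*
$$|z|_\infty\le\|z\|\le m|z|_\infty\qquad\text{and}\qquad\|Bz\|\le\gamma\|z\| .$$

Lemma 1 and Theorem 1 are proved in Appendix A.

## 3 Discrete-Time Distributed Estimator

Keeping the notation of §2, consider
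$$x(\tau+1)=Ax(\tau),\qquad y_i(\tau)=C_ix(\tau),\quad i\in\mathbf m. \tag{5}$$
As in the problem formulation of [1], the prescribed rate is $\lambda^\tau$ with $0<\lambda<1$.

### 3.1 The Estimator

Between measurements the agents perform $q$ rounds of averaging, and round $k$ uses a matrix $S(k,\tau)\in\mathcal S$. Starting from $\xi_i(0,\tau)=x_i(\tau)$, agent $i$ computes
$$\begin{aligned}
\xi_i(k,\tau)&=(I-P_i)\xi_i(k-1,\tau)+P_i\sum_j s_{ij}(k,\tau)\,\xi_j(k-1,\tau),\qquad 1\le k\le q,\\
x_i(\tau+1)&=(A+K_iC_i)\xi_i(q,\tau)-K_iy_i(\tau).
\end{aligned} \tag{6}$$
The $K_i$ are now chosen so that the matrices in (3) satisfy $|F_i^\tau|\le c_0\lambda^\tau$ for some $c_0$ and all $\tau\ge0$.

#### 3.1.1 The Error Dynamics

Fix $\tau$. Let $\epsilon_k$ be the stack of the vectors $\xi_i(k,\tau)-x(\tau)$, and let $B_k$ be the coupling matrix of $S(k,\tau)$.

**Proposition 2.** *With the $K_i$ chosen above, $|w(\tau)|_\infty\le c_0\lambda^\tau|e(0)|_\infty$, and*
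$$\epsilon_0=e(\tau),\qquad \epsilon_k=B_k\epsilon_{k-1}+w(\tau),\qquad e(\tau+1)=\hat A\epsilon_q+Dw(\tau). \tag{7}$$

**Proof of Proposition 2:** By (5) and (6), $\epsilon_k=(I-P)\epsilon_{k-1}+B_k\epsilon_{k-1}$ and $e(\tau+1)=(\hat A+D)\epsilon_q$. Since $(I-P)B_k=0$, the vector $(I-P)\epsilon_k$ equals $w(\tau)$ for every $k$. Together with $DP=0$, this gives (7). Together with (3), it gives $Q_ie_i(\tau+1)=F_iQ_ie_i(\tau)$, and hence the bound. ∎

### 3.2 Time-Varying Neighbor Graph

**Theorem 2.** *Suppose that (5) is jointly observable. Let $0<\lambda<1$, and choose the $K_i$ as in §3.1. For each sufficiently large $q$ there is a constant $c$ for which the errors of (6) satisfy*
$$|e(\tau)|_\infty\le c\lambda^\tau|e(0)|_\infty,\qquad\tau\ge0,$$
*for all initial states and all choices of $S(k,\tau)\in\mathcal S$.*

Theorem 5 of [1] is the case in which $S(k,\tau)$ does not depend on $k$. The proof, given in Appendix B, again rests on Lemma 1.

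**Remark 1.** For equal weights, $g$ and $q$ can be chosen without the enumeration of graphs discussed in [1, Remark 1]. Let $\sigma$ be the smallest eigenvalue of $\frac1m\sum_i(I-P_i)$, which lies in $(0,1]$ by joint observability. Put $\kappa=4m^{m+1}/\sigma$. Appendix C shows that the conservative conditions
$$g>\kappa(\lambda+m|A|)\qquad\text{and}\qquad m|A|\exp(-q/\kappa)<\lambda$$
suffice in Theorems 1 and 2, respectively.

## 4 Concluding Remarks

Strong connectivity and joint observability enter the proofs of the two theorems at a single point. They force the set of agents attaining a common nonzero bound to shrink each time the agents average and project. This happens whichever graph is in use, which explains why the speed of switching plays no role. Graphs that are only jointly connected are not covered by the theorems, and no claim is made that the bounds of Remark 1 are sharp.

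## Appendix A: Proofs for Continuous-Time Distributed Estimator

**Proof of Lemma 1:** Neither averaging nor projecting increases $|\cdot|_\infty$, so $|Bz|_\infty\le|z|_\infty$ for all $B\in\mathcal B$. For $|z|_\infty\le1$, let
$$J(z)=\{i:|z_i|=1\}.$$
If $i\in J(Bz)$, then $v=(Bz)_i$ is a unit vector with $P_iv=v$, so $1=v'v=\sum_js_{ij}\,v'z_j$. Each $v'z_j$ is at most $1$, with equality only if $z_j=v$. Thus $z_j=v$ for every neighbor $j$ of $i$, including $i$ itself. In other words,
$$i\in J(Bz)\ \Longrightarrow\ z_i\text{ is a unit vector in }\mathcal V_i,\text{ and }z_j=z_i\text{ for every neighbor }j\text{ of }i. \tag{8}$$

In particular $J(Bz)\subseteq J(z)$. Suppose that these sets are equal and nonempty. By (8), $J(Bz)$ then contains all neighbors of its members, so it equals $\mathbf m$ by strong connectivity. By (8) and connectivity again, the $z_i$ are all the same unit vector, and this vector lies in $\bigcap_i\mathcal V_i=0$. This is impossible.

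Each multiplication by a matrix in $\mathcal B$ therefore removes at least one index from $J$ until none is left. Hence $|B_m\cdots B_1z|_\infty<1$ whenever $|z|_\infty\le1$. By compactness of $\mathcal B$ and of the unit ball, the maximum $\rho$ of the left side is less than $1$. Thus
$$|B_m\cdots B_1z|_\infty\le\rho|z|_\infty\qquad\text{for all }z\text{ and all }B_1,\dots,B_m\in\mathcal B. \tag{9}$$

Now define the seminorms $p_k(z)=\max_{B_1,\dots,B_k\in\mathcal B}|B_k\cdots B_1z|_\infty$, with $p_0(z)=|z|_\infty$, and set
$$\|z\|=p_0(z)+\dots+p_{m-1}(z).$$
Since $p_k\le p_0$, this is a norm with $|z|_\infty\le\|z\|\le m|z|_\infty$. Since $p_k(Bz)\le p_{k+1}(z)$, inequality (9) gives
$$\|Bz\|\le\|z\|-p_0(z)+p_m(z)\le\|z\|-(1-\rho)|z|_\infty\le\gamma\|z\|,\qquad\gamma=1-\frac{1-\rho}{m}.\qquad ∎$$

**Proof of Theorem 1:** Use the norm of Lemma 1 and the matrix norm it induces. Put $a=\|\hat A\|$, and take any $g^*>(\lambda+a)/(1-\gamma)$. For $g\ge g^*$, the number $\mu=(1-\gamma)g-a$ exceeds $\lambda$.

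Because $\|\hat A+gB(t)\|\le a+g\gamma$, Gronwall's inequality bounds the norm of the transition matrix of $\hat A+gB(t)$, from time $r$ to time $t\ge r$, by $\exp((a+g\gamma)(t-r))$. Subtracting $gI$ multiplies that transition matrix by $\exp(-g(t-r))$. The transition matrix of $\hat A+gB(t)-gI$ thus has norm at most $\exp(-\mu(t-r))$.

By Proposition 1, $\|(D+gI)w(r)\|\le c_1\exp(-\lambda r)\|e(0)\|$, where $c_1=mc_0\|D+gI\|$. Variation of constants in (4) now yields
$$\begin{aligned}
\|e(t)\|&\le\Big(\exp(-\mu t)+c_1\int_0^t\exp\big(-\mu(t-r)-\lambda r\big)\,dr\Big)\|e(0)\|\\
&\le\Big(1+\frac{c_1}{\mu-\lambda}\Big)\exp(-\lambda t)\|e(0)\|.
\end{aligned}$$
Returning to $|\cdot|_\infty$ costs a factor of $m$. ∎

## Appendix B: Proofs for Discrete-Time Distributed Estimator

**Proof of Theorem 2:** With the same norm and $a=\|\hat A\|$, take $q$ large enough that $\nu=a\gamma^q<\lambda$. By (7) and Lemma 1, $\|\epsilon_q\|\le\gamma^q\|e(\tau)\|+q\|w(\tau)\|$. Proposition 2 then gives
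$$\|e(\tau+1)\|\le\nu\|e(\tau)\|+c_2\lambda^\tau\|e(0)\|,\qquad c_2=mc_0(aq+\|D\|).$$
Iterating,
$$\|e(\tau)\|\le\Big(\nu^\tau+c_2\sum_{r=0}^{\tau-1}\nu^{\tau-1-r}\lambda^r\Big)\|e(0)\|\le\Big(1+\frac{c_2}{\lambda-\nu}\Big)\lambda^\tau\|e(0)\|.$$
Returning to $|\cdot|_\infty$ again costs a factor of $m$. ∎

## Appendix C: Proof of the Bounds in Remark 1

Let $|z(0)|_\infty\le1$, $z(k)=B_kz(k-1)$ and $\delta_i(k)=1-|z_i(k)|^2\ge0$. If $s_{ij}$ are the weights of $B_k$, then $|z_i(k)|^2=\sum_js_{ij}z_i(k)'z_j(k-1)$. Expanding the squares therefore shows that
$$\delta_i(k)=\sum_js_{ij}\Big(\delta_j(k-1)+|z_i(k)-z_j(k-1)|^2\Big). \tag{10}$$

Fix $i$ and put $v=z_i(m)$. By the definition of $\sigma$, some $l$ satisfies $|(I-P_l)v|^2\ge\sigma|v|^2$. There are indices $l=i_1,i_2,\dots,i_m=i$ such that $i_{k-1}$ is a neighbor of $i_k$ in the graph used for $B_k$. Indeed, by strong connectivity and the self-arcs, the set reachable backward from $i$ grows at every step until it equals $\mathbf m$.

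Apply (10) along these indices, noting that each positive weight is at least $1/m$. The Cauchy–Schwarz inequality and the fact that $z_l(1)\in\mathcal V_l$ then give
$$1-|v|^2\ge m^{1-m}\sum_{k=2}^m|z_{i_k}(k)-z_{i_{k-1}}(k-1)|^2\ge m^{-m}|v-z_l(1)|^2\ge\sigma m^{-m}|v|^2 .$$
Hence $\rho^2\le(1+\sigma m^{-m})^{-1}$, so $1-\rho\ge\frac12(1-\rho^2)\ge\frac14\sigma m^{-m}$ and $1-\gamma\ge1/\kappa$. Also $a\le m|A|$, by the norm comparison in Lemma 1. The conditions of Remark 1 thus imply $\mu>\lambda$ in Appendix A and $\nu<\lambda$ in Appendix B. ∎
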